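# Contextual Stochastic Bilevel Optimization without Strong Convexity: Nondegenerate Contexts Give the Single-Level Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contextual stochastic bilevel optimization (CSBO) treat the context as an obstacle and rely on a strongly convex, unconstrained, smooth lower level. Without such structure, bilevel objectives can be discontinuous, and no stationarity guarantee is possible in general. We show that the context itself can replace this structure. Suppose that part of the context has a smooth density and can move the lower-level gradient in every direction. Then the upper-level objective has a Lipschitz gradient, even if the lower level is a merely convex, nonsmooth program on a compact convex set, or a convex–concave game. Linear programs and coupled constraints are included. We give a fully first-order method that finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\epsilon^{-4})$ stochastic gradients for Gaussian and other Gevrey-smooth contexts. This is the optimal single-level rate up to logarithmic factors, and the penalty parameter is only polylogarithmic in $1/\epsilon$. For contexts with $k$ orders of smoothness, the bound is $\widetilde{\mathcal O}(\epsilon^{-4-4/k})$. The method never evaluates the density. Its constants are polynomial in the context dimension and independent of the upper-level dimension.

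## 1 Introduction

In CSBO (Hu et al., 2023), a leader chooses $x$, a context $\xi$ is drawn, and a follower responds to both. We study the problem

$$
\begin{array}{ll}
\min\limits_{x\in\mathbb R^{d_x}} & F(x):=\mathbb E_\xi\big[\bar f(x,w^\star(x;\xi);\xi)\big]\\[2pt]
\text{where} & w^\star=(y^\star,\nu^\star)\ \text{ is a saddle point of }\ \min\limits_{y\in Y}\max\limits_{\nu\in V}\ \bar g(x,y,\nu;\xi),
\end{array}\tag{1}
$$

with $\bar f=\mathbb E_{\eta|\xi}f$ and $\bar g=\mathbb E_{\eta|\xi}g$. The variable $\nu$ may be absent, which gives the usual minimizing follower. When present, it represents an adversary or the multipliers of constraints that depend on $x$.

Anonymous (2027) showed that first-order information suffices to find an $\epsilon$-stationary point with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples. That result requires an unconstrained follower whose sample objectives are strongly convex with Lipschitz Hessians. Its penalty parameter grows polynomially in $1/\epsilon$, which causes the instability reported there.

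Many applications that motivate CSBO violate these requirements. Inventory costs are piecewise linear, consumers face capacity limits, and followers in pricing models often solve linear programs. The difficulty is real: for merely convex followers, $F$ can be discontinuous, and small hypergradients can be out of reach even when $F$ is smooth (Chen et al., 2024).

A one-dimensional example suggests that contexts can remove the difficulty. Let

$$Y=[0,1],\qquad \bar g=(x-\zeta)y,\qquad \bar f=f_0(x)+y,\tag{2}$$

where the context $\zeta$ has a continuous density $p$. Each follower's response $y^\star=\mathbf 1\{\zeta>x\}$ jumps, yet $F'(x)=f_0'(x)-p(x)$. Differentiating each context's response misses the term $-p(x)$, because $\partial_xy^\star=0$ almost surely. A finite difference of optimal values detects it.

We prove that this behavior is general. Our contributions are as follows.

- **Regularity.** For a nondegenerate context, $F$ has a Lipschitz gradient (Theorem 3.1). We assume no strong convexity, error bound, strict complementarity, linear independence of constraints, or Lipschitz continuity of Hessians in the decision variables.
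- **Complexity.** A fully first-order method attains $\widetilde{\mathcal O}(\epsilon^{-4-4/k})$ for contexts of smoothness order $k$ (Theorem 3.2). For Gevrey-smooth contexts it attains the near-optimal rate $\widetilde{\mathcal O}(\epsilon^{-4})$ with a polylogarithmic penalty (Corollary 3.3). The oracle needs only bounded variance, and each sample $\eta$ is used once.
- **Necessity.** Counterexamples show what fails without a continuous density, a convex follower, or a nondegenerate context (Proposition 3.4).

### 1.1 Related Work

**Strongly convex followers.** Hu et al. (2023) obtained $\widetilde{\mathcal O}(\epsilon^{-4})$ for CSBO using Hessians. Anonymous (2027) matched this rate with the penalty approach of Kwon et al. (2023). Bouscary et al. (2026) use regularity in the context to approximate the solution map in a fixed basis, whereas our solution maps may be discontinuous. With the bounded-variance oracle used here and no context, the worst-case dimension-free complexity is $\Omega(\epsilon^{-6})$ (Gu et al., 2026). Chen et al. (2026) approach $\epsilon^{-4}$ through high-order finite differences, assuming high-order smoothness in $y$. We borrow the idea of high-order differencing, but obtain the required smoothness from the context.

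**Convex or constrained followers.** Hypergradient guarantees are available under Polyak–Łojasiewicz or error-bound conditions (Chen et al., 2024; Kwon et al., 2024). For general convex followers, known rates concern approximate KKT points of a reformulation (Lu & Mei, 2024). In this weaker sense, Shen et al. (2026) obtain a stochastic rate of $\widetilde{\mathcal O}(\epsilon^{-9})$ for minimax followers. Khanduri et al. (2025) add a random linear term to a strongly convex, linearly constrained follower. Using implicit gradients, they reach an $(\epsilon,\delta)$-Goldstein point in $\widetilde{\mathcal O}(\epsilon^{-4}\delta^{-1})$ iterations.

**Smoothing by randomness.** Special cases of our regularity theorem are known for linear followers. Berthet et al. (2020) treat additively perturbed costs. Burtscheidt et al. (2020) and Claus (2021) treat random right-hand sides. McAllester et al. (2010) show that a loss-perturbed finite difference converges to the gradient of an expected loss for linear structured predictors.

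**Techniques.** We use Richardson extrapolation of a regularization parameter (Bach, 2021) and multilevel Monte Carlo, or MLMC (Giles, 2008; Asi et al., 2021). The change of variables in our proof is related to the analysis of objective perturbation (Chaudhuri et al., 2011), and we construct it by the flow method of Moser (1965). Lemma A.4 follows the idea of Steiner formulas for semiconvex functions (Colesanti & Hug, 2000). The new step is Lemma A.5, which bounds high derivatives in the penalty parameter uniformly as the lower-level curvature vanishes.

### 1.2 Preliminaries and Notation

Write $w=(y,\nu)\in W:=Y\times V\subset\mathbb R^d$, and let $J=\operatorname{diag}(I,-I)$ conform to this splitting. The symbols $\nabla$ and $\nabla^2$ without subscripts refer to $(x,w)$. Norms are Euclidean or induced operator norms. We write $s_i(S)$ for singular values, and $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ when $\Gamma$ has full row rank. A square matrix $S$ is *monotone* if $\langle Se,e\rangle\ge0$ for all $e$. All data are jointly Borel measurable, and $\bar f(x,w;\cdot)$ is integrable.

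## 2 Algorithms

We state the assumptions, construct a hypergradient estimator, and then reduce its cost by MLMC.

### 2.1 Assumptions and Aims

Split the context as $\xi=(\omega,\zeta)$. The part $\omega$ is arbitrary, and the part $\zeta\in\mathbb R^m$ provides the smoothing. The algorithm need not know this splitting. We write

$$\bar f=f_0(x)+f_1(x,w;\xi),\qquad \bar g=g_0(x,w;\xi)+h(y;\omega).$$

The conditions on these functions below hold for all $x$, all $w\in W$, all $\omega$, and all $\zeta$ in an open set $U_\omega$.

**Assumption 2.1.** There are $\ell\ge1$ and $\Delta>0$ such that:

1. $Y$ and $V$ are nonempty, compact and convex, and $\|w\|\le\ell$ on $W$. The function $g_0$ is convex in $y\in Y$ and concave in $\nu\in V$. The function $h(\cdot;\omega)$ is convex and $\ell$-Lipschitz on the whole space.
2. $\nabla f_0$ is $\ell$-Lipschitz. The functions $f_1,g_0$ are $C^2$ in $(x,w)$ near $\mathbb R^{d_x}\times W$, and $\|\nabla f_1\|,\|\nabla^2f_1\|,\|\nabla^2g_0\|\le\ell$.
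3. We can draw independent contexts and project onto $W$. An oracle call at $(x,w;\xi)$ uses a fresh $\eta$ and returns vectors $\hat\nabla f,\hat\nabla g$ with conditional variances at most $\ell^2$. The mean of $\hat\nabla f$ is $\nabla\bar f$. The mean of $\hat\nabla g$ is $\nabla g_0$ plus a subgradient of $h$ in the $y$-block.
4. $F(x_1)-\inf F\le\Delta$.

**Assumption 2.2 (nondegenerate context of order $k\ge1$).** There is $\rho\in(0,1]$ such that:

1. The $d\times m$ matrix $B:=D_\zeta\nabla_wg_0$ satisfies $BB^\top\succeq\ell^{-2}I$. If $\nu$ is present, then $B$ is block diagonal with respect to $w=(y,\nu)$ and a splitting $\zeta=(\zeta_1,\zeta_2)$.
2. The mixed partial derivatives of $f_1,g_0$ of order at most two in $(x,w)$ and at most $k+3$ in $\zeta$ are continuous. For $\Phi\in\{\nabla f_1,\nabla^2f_1,\nabla^2g_0,B\}$,
$$\|D_\zeta^j\Phi\|\le\ell\, j!\,\rho^{-j}\qquad(0\le j\le k+2).$$
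3. Given $\omega$, the vector $\zeta$ has a density $p_\omega\in C^k(\mathbb R^m)$ with
$$\int\sup_{\|e\|\le\rho}\|D^jp_\omega(\zeta+e)\|\,d\zeta\le\ell\, j!\,\rho^{-j}\qquad(0\le j\le k).$$
The set $U_\omega$ contains every point within distance $2\rho$ of the support of $p_\omega$.

We call the context *Gevrey-smooth* if, for some $\rho_0>0$ and $\gamma\ge0$, Assumption 2.2 holds for every $k$ with the same $\ell$ and with $\rho=\rho_0k^{-\gamma}$.

**Remark 2.1.** The simplest case is a random cost: $\zeta$ enters only through a term $-\langle\zeta,w\rangle$ in $g_0$. Items 1 and 2 of Assumption 2.2 then follow from Assumption 2.1. Item 3 holds for every $k$ with $\ell=2$ in the following cases (Appendix A.9):

- any law convolved with $\mathcal N(0,\sigma^2I)$, with $\rho=\min\{1,\sigma/(8\sqrt m)\}$;
- products of the bump density proportional to $e^{-1/(1-s^2)}$ on $(-1,1)$, with $\rho=c/(km)$ for an absolute constant $c$.

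Lemma A.3 shows that $w^\star(x;\xi)$ is almost surely unique for every $x$, so $F$ does not depend on tie-breaking. We seek an *$\epsilon$-stationary point*, meaning a random $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

**Convention.** The letter $C$, with or without subscripts, denotes a quantity between $1$ and $(2\ell m/\rho)^c$ for an absolute constant $c$. In particular, it is independent of $d_x$, $\epsilon$ and the penalty parameter, and it depends on $k$ only through $\rho$. Note that $d\le m$.

### 2.2 The Basic Estimator

For $t>0$, define two perturbed lower-level objectives

$$L_t^\pm:=\bar g+t\phi^\pm,\qquad \phi^\pm:=\ell\|y\|^2-\ell\|\nu\|^2\pm\bar f.$$

Each is $\ell t$-strongly convex–concave. Let $w_t^\pm$ be its saddle point and $v_t^\pm$ its saddle value. The regularizer has the same first-order effect on both values, so it cancels to first order in

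$$F_t(x):=\frac{\mathbb E_\xi[v_t^+-v_t^-]}{2t},\qquad 
\nabla F_t(x)=\frac{\mathbb E_\xi\big[\nabla_xL_t^+(x,w_t^+)-\nabla_xL_t^-(x,w_t^-)\big]}{2t}.\tag{3}$$

The key fact is that $t\mapsto\nabla F_t(x)$ is smooth down to $t=0$, although $t\mapsto w_t^\pm$ is not.

To see why, consider a minimizing follower with a random cost. Put $b=\nabla_w\phi^\pm$ and $S=D_\zeta w_t$. Increasing $t$ by $\tau$ while moving $\zeta$ to $\zeta+\tau b(w_t)$ leaves the response unchanged. A change of variables gives, for bounded $\psi$,

$$\mathbb E\,\psi(w_{t+\tau})=\int\psi(w_t)\;p\big(\zeta+\tau b(w_t)\big)\,\det\big(I+\tau\, Db(w_t)\,S\big)\,d\zeta .$$

On the right, $\tau$ appears only in the density and in a polynomial. The matrix $S$ can have norm of order $1/t$, but we show that its minors stay bounded on average.

We can therefore extrapolate to $t=0$ from moderate values of $t$. Given a penalty parameter $\lambda$, set

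$$t_j=\frac{j^2}{\lambda},\qquad c_j=\prod_{i\le k,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}\qquad(1\le j\le k).\tag{4}$$

These are the Lagrange weights for evaluation at zero. They satisfy $\sum_jc_j=1$, $|c_j|\le2$ and $\sum_j|c_j|/t_j\le4\lambda$.

The *base estimator* $G_n(x,\xi)$ is computed as follows. For each $j$ and each sign, start at a fixed $w^0\in W$ and take $2^n$ steps

$$w^{s+1}=\operatorname{Proj}_W\Big(w^s-\frac{1}{\ell t_j(s+1)}\,J\hat\nabla_wL_{t_j}^\pm(x,w^s)\Big).\tag{5}$$

Let $\hat g_j^\pm$ be the average of $2^n$ fresh evaluations of $\hat\nabla_xL_{t_j}^\pm$ at the last iterate. Then set

$$G_n:=\sum_{j=1}^k\frac{c_j}{2t_j}\big(\hat g_j^+-\hat g_j^-\big),\qquad G_{-1}:=0.$$

### 2.3 The Accelerated Algorithm

Solving every sampled context accurately would be wasteful. Algorithm 1 solves many contexts coarsely and few accurately. It uses no warm starts.

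> **Algorithm 1** Extrapolated fully first-order method for CSBO
>
> **Input:** $x_1$, order $k$, penalty $\lambda$, top level $N$, stepsize $\alpha$, horizon $K$.
>
> For $i=1,\dots,K$:
> 1. For each $n=0,\dots,N$, draw $2^{N-n}$ fresh contexts. Let $\bar G_n$ be the average of $G_n(x_i,\xi)-G_{n-1}(x_i,\xi)$ over them.
> 2. Set $\hat G=\sum_{n=0}^N\bar G_n$ and $x_{i+1}=x_i-\alpha\hat G$.
>
> **Output:** $x_R$, with $R$ drawn independently and uniformly from $\{1,\dots,K\}$.

## 3 Complexity Analysis

The first theorem is the structural result behind the algorithm. All proofs are in Appendix A.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is $C_0$ such that $F$ is differentiable and $\nabla F$ is $C_0$-Lipschitz. Moreover, $\nabla F_t\to\nabla F$ uniformly as $t\downarrow0$. For every $x$, the map $t\mapsto\nabla F_t(x)$ is $C^k$ on $(0,1/C_0]$, with*

$$\|\partial_t^j\nabla F_t(x)\|\le j!\,C_0^{\,j+1}\qquad(1\le j\le k).\tag{6}$$

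**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold and $\epsilon\in(0,1/2]$. For a sufficiently large $C_0$, take*

$$\lambda=4C_0^2k^2\epsilon^{-1/k},\qquad \alpha=1/C_0,\qquad K=\lceil4C_0\Delta\epsilon^{-2}\rceil,$$

*and let $N\ge0$ be the least integer with $C_0\lambda^4(N+1)2^{-N}\le\epsilon^2/8$. Then Algorithm 1 returns an $\epsilon$-stationary point of $F$. The numbers of contexts, oracle calls and projections are each at most*

$$C(1+\Delta)\,k^9\,\epsilon^{-4-4/k}\log^2(2k/\epsilon).$$

**Corollary 3.3.** *For a Gevrey-smooth context, the choice $k=\lceil\log_2(1/\epsilon)\rceil$ gives complexity*

$$(1+\Delta)\,\epsilon^{-4}\cdot\operatorname{poly}\big(\ell,m,\rho_0^{-1},\log(1/\epsilon)\big),$$

*where the degree depends only on $\gamma$. The penalty $\lambda$ is polylogarithmic in $1/\epsilon$. Conversely, every randomized algorithm needs $\Omega(\Delta\epsilon^{-4})$ oracle calls in the worst case as $\epsilon\to0$. This holds already for $\ell=2$, $d=m=1$ and a standard Gaussian context, with $d_x$ unrestricted.*

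**Remark 3.1.** These results exchange assumptions on the follower for an assumption on the context. They do not contain the theorem of Anonymous (2027), which allows arbitrary context laws and is dimension-free. We have not optimized the polynomial factors, and we do not claim that $4+4/k$ is optimal for fixed $k$.

**Remark 3.2.** For any problem satisfying items 1–3 of Assumption 2.1, the algorithm can itself add $-\langle\zeta,w\rangle$ with $\zeta\sim\mathcal N(0,\sigma^2I)$. If the perturbed objective is bounded below, Corollary 3.3 applies to it with cost polynomial in $d/\sigma$. This gives a smoothed-analysis guarantee for ordinary convex bilevel problems.

**Proposition 3.4.** *In each of the following settings, there is a problem with $d_x=1$ and scalar $y$ for which $|F'|\ge1/2$ wherever $F'$ exists:*

- *(a) a linear follower whose random cost has a bounded but discontinuous density;*
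- *(b) an integer follower with a Gaussian random cost;*
- *(c) a linear follower with a Gevrey-smooth random cost and one deterministic constraint that depends on $x$.*

*Furthermore, (d) under Assumption 2.1 alone, no finite number of oracle calls guarantees $\mathbb E|F'(\hat x)|^2<1/8$, even if $F$ is known to be smooth.*

## 4 Applications

### 4.1 Convex Programs with Coupled Constraints

Consider the follower

$$\min_{y\in Y}\ g_1(x,y;\omega,\zeta_1)+h(y;\omega)\quad\text{subject to}\quad c(x,y;\omega)\le\zeta_2,\tag{7}$$

where $g_1$ and the components of $c$ are convex in $y$. Suppose that some point of $Y$ always satisfies the constraints with slack $s>0$, and that the objective varies by at most $M$ on $Y$. Then multipliers exist in the box $V=[0,M/s]^{\dim\nu}$.

Take $g_0=g_1+\langle\nu,c-\zeta_2\rangle$. Its context matrix is $B=\operatorname{diag}(D_{\zeta_1}\nabla_yg_1,-I)$, which has the required block form. Every solution of (7), paired with a multiplier, is a saddle point. When the bounds in Section 2.1 hold, Lemma A.3 therefore identifies $F$ with the original bilevel objective.

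In particular, Corollary 3.3 covers linear programs with Gevrey-smooth, compactly supported random costs and right-hand sides. Their costs, constraint matrices and right-hand sides may all depend smoothly on $x$.

### 4.2 Inventory and Pricing

Let a supplier set wholesale prices $\pi(x;\omega)$. A retailer with random handling costs $\zeta$ chooses orders $y$ in a capacity polytope, with

$$g=\langle\pi(x;\omega)+\zeta,y\rangle+\textstyle\sum_ib_i(\eta_i-y_i)_+,\qquad b_i\ge0 .$$

The demand $\eta$ may have any law that depends only on $\omega$, including a discrete one. The expected shortage cost is then the nonsmooth term $h$.

The electricity model of Anonymous (2027) also fits, once household adjustments are confined to a box and the linear discomfort coefficients receive a Gaussian shock. The fitted discomfort functions then need no lower bound on their curvature.

## A Proofs of Main Results

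### A.1 Methodologies and Roadmap

Lemma A.2 expresses all first derivatives of the regularized response through one matrix $S$. Lemma A.4 bounds the minors of $S$ on average. Lemma A.5 converts this into smoothness in $t$, which gives Theorem 3.1. The remaining subsections analyze the algorithm.

We use Rademacher's theorem and the area formula (Evans & Gariepy, 1992). The latter states that if $T$ is locally Lipschitz on an open subset of $\mathbb R^m$ and injective on a measurable subset $E$, then

$$\int_{T(E)}\chi=\int_E(\chi\circ T)\,|\det DT|$$

for nonnegative or integrable $\chi$.

In Sections A.3–A.6 we make two normalizations. First, we take $f_0=0$, since $f_0$ is simply added to $F$ and to every $F_t$. Second, we subtract $g_0(x,w^0;\xi)$ from $g_0$. This changes neither the saddle points nor $B$, $F$ or $F_t$, and it at most doubles the bounds on $D_\zeta^j\nabla^2g_0$. Integrating from $w^0$ then gives

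$$\|\nabla_xg_0\|\le2\ell^2,\qquad\|\nabla_\zeta g_0\|\le2\ell^2,\qquad\|\nabla^2_{\zeta\zeta}g_0\|\le2\ell^2/\rho.\tag{8}$$

Fix $\omega$ and a sign, and suppress both. Let $\Sigma$ be the support of $p$, and put

$$b:=J\nabla_w\phi=2\ell w\pm J\nabla_wf_1,\qquad \mathcal G_t:=J\nabla_wg_0+tb,\qquad\Gamma_t:=D_\zeta\mathcal G_t=JB\pm tJD_\zeta\nabla_wf_1 .$$

Let $\varphi$ be $h$ plus the indicator function of $W$. The saddle points of $L_t$ are the solutions of

$$0\in\mathcal G_t(w)+\partial\varphi(w).$$

The map $\mathcal G_t$ is $\ell t$-strongly monotone on $W$, and $\|b\|\le3\ell^2$. For $0\le t\le t_0:=\rho/(2\ell^2)$, the matrix $\Gamma_t$ has full row rank and $\|\Gamma_t^+\|\le2\ell$.

### A.2 A Useful Lemma

We track derivatives by the classical method of majorants. Fix $r>0$. For a vector-, matrix- or tensor-valued function $a(\tau)$ that is $C^n$ near zero, define

$$[a]_n:=\sum_{j=0}^n\|a^{(j)}(0)\|\frac{r^j}{j!},\qquad[a]:=[a]_k.$$

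**Lemma A.1.** *The seminorm $[\cdot]_n$ is submultiplicative for matrix and tensor products, and:*

1. $[a]_{n+1}\le\|a(0)\|+r[a']_n$.
2. *If $z(0)=0$, then $[\Phi(\zeta+z)-\Phi(\zeta)]_n\le\sum_{j=1}^n\|D^j\Phi(\zeta)\|\,[z]_n^j/j!$.*
3. *If $\|a(0)^{-1}\|\,[a-a(0)]_n\le1/2$, then $[a^{-1}]_n\le2\|a(0)^{-1}\|$.*
4. *For a constant $d\times d$ matrix $S$, we have $[\det(I+AS)]_n\le\prod_{i=1}^d\big(1+[A]_n\,s_i(S)\big)$.*

*Proof.* The seminorm depends only on the Taylor polynomial of degree $n$. Submultiplicativity and item 1 follow by comparing coefficients. For item 2, replace $\Phi$ by its Taylor polynomial. For item 3, use the Neumann series.

For item 4, expand in exterior powers:

$$\det(I+AS)=\sum_{j=0}^d\operatorname{tr}(\wedge^jA\cdot\wedge^jS).$$

The matrix $\wedge^jA$ is the restriction of $A^{\otimes j}$ to antisymmetric tensors, so $[\wedge^jA]_n\le[A]_n^j$. The nuclear norm of $\wedge^jS$ is the $j$th elementary symmetric polynomial of the $s_i(S)$. Summing over $j$ proves the claim. ∎

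### A.3 Sensitivity of the Lower Level

**Lemma A.2.** *The response $w_t(x,\zeta)$ is locally Lipschitz in $(x,t,\zeta)$ for $t>0$. Fix $x$ and $t\in(0,t_0)$. For almost every $\zeta\in U$, the response is differentiable at $(x,t,\zeta)$, with*

$$D_xw_t=-S_tD_x\mathcal G_t,\qquad\partial_tw_t=-S_tb,\qquad D_\zeta w_t=-S_t\Gamma_t.\tag{9}$$

*Here $S_t=S_t(\zeta)$ is a monotone matrix with $\|S_t\|\le1/(\ell t)$.*

*Proof.* Add a parameter $u\in\mathbb R^d$. Write $\theta=(x,t,\zeta,u)$ and $\mathcal H(\theta,w)=\mathcal G_t(w)-u$. Let $w(\theta)$ solve $0\in\mathcal H(\theta,w)+\partial\varphi(w)$. Strong monotonicity gives

$$\ell t\,\|w(\theta)-w(\theta')\|\le\|\mathcal H(\theta',w(\theta'))-\mathcal H(\theta,w(\theta'))\|.\tag{10}$$

This proves local Lipschitz continuity. By Rademacher's theorem, $D_\zeta w$ exists at $\theta=(x,t,\zeta,0)$ for almost every $\zeta$. Fix such a point.

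For an increment $\delta$, set

$$e=D_\theta\mathcal H(\theta,w(\theta))\,\delta,\qquad \theta'=\theta+(0,0,\Gamma_t^+e,0).$$

Since $\mathcal H$ is $C^1$, its values at $(\theta+\delta,w(\theta'))$ and $(\theta',w(\theta'))$ differ by $o(\|\delta\|)$. By (10),

$$w(\theta+\delta)=w(\theta')+o(\|\delta\|)=w(\theta)+D_\zeta w\,\Gamma_t^+e+o(\|\delta\|).$$

Thus $D_\theta w=-S_tD_\theta\mathcal H$ with $S_t:=-D_\zeta w\,\Gamma_t^+$, which gives (9). In particular, $S_t=D_uw$. The map $u\mapsto w$ is monotone and $1/(\ell t)$-Lipschitz, so $S_t$ has the stated properties. ∎

**Lemma A.3.** *For every $x$ and almost every $\zeta\in U$, the saddle point $w^\star$ of $\bar g$ is unique, and $w_t\to w^\star$ as $t\downarrow0$.*

*Proof.* The saddle points form a product $Y^\star\times V^\star$ of nonempty convex sets. The saddle value $v_0(\zeta)$ is locally Lipschitz by (8), so it is differentiable almost everywhere. Fix a point of differentiability.

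By the block structure of $B$, the vector $\nabla_{\zeta_1}g_0$ does not depend on $\nu$. (If $\nu$ is absent, read $\zeta_1=\zeta$.) For $y\in Y^\star$ and small $e=(e_1,0)$,

$$v_0(\zeta+e)\le\max_{\nu\in V}\bar g(y,\nu;\zeta+e)\le v_0(\zeta)+\langle\nabla_{\zeta_1}g_0(y;\zeta),e_1\rangle+O(\|e\|^2).$$

Hence $\nabla_{\zeta_1}g_0(y;\zeta)=\nabla_{\zeta_1}v_0(\zeta)$ for all $y\in Y^\star$. Differentiating along a segment $[y,y']\subset Y^\star$ gives $B^\top(y'-y,0)=0$, so $y'=y$. The symmetric argument with $\zeta_2$ shows that $V^\star$ is a singleton.

Finally, $L_t\to\bar g$ uniformly on the compact set $W$. Every limit point of $w_t$ is therefore a saddle point of $\bar g$. ∎

### A.4 Conditioning on Average

Define

$$\Pi(\zeta):=\sum_{j=0}^k\|D^jp(\zeta)\|\frac{(\rho/2)^j}{j!},\qquad\Pi^*(\zeta):=\sup_{\|e\|\le\rho}\Pi(\zeta+e),\qquad\kappa:=\frac{\rho}{6\ell^4m\sqrt d}.$$

The function $\Pi$ vanishes outside $\Sigma$, and $\int\Pi^*\le2\ell$ by Assumption 2.2.

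**Lemma A.4.** *For every $x$ and $t\in(0,t_0)$,*

$$\int\Pi(\zeta)\prod_{i=1}^d\big(1+\kappa\, s_i(S_t(\zeta))\big)\,d\zeta\le8\ell.$$

*Proof.* Let $J'=\operatorname{diag}(I,-I)$ conform to $(\zeta_1,\zeta_2)$, with $J'=I$ if $\nu$ is absent. The block structure gives $J'B^\top=(JB)^\top$. Put $a=\rho/(6\ell^2m)$ and

$$\Theta(\zeta):=\zeta-aJ'(\nabla_\zeta g_0)(w_t(\zeta);\zeta).$$

By (8), $\|\Theta(\zeta)-\zeta\|\le\rho/3$. By (9), almost everywhere $D\Theta=I+aH+aE$, where

$$H=(JB)^\top S_t(JB),\qquad E=-J'\nabla^2_{\zeta\zeta}g_0\pm t(JB)^\top S_tJD_\zeta\nabla_wf_1 .$$

The matrix $H$ is monotone. Since $t\|S_t\|\le1/\ell$, we have $\|E\|\le3\ell^2/\rho$, so $a\|E\|\le1/(2m)$.

*Injectivity.* Almost everywhere, $\langle D\Theta\, e,e\rangle\ge\|e\|^2/2$. By mollification, $\Theta$ is strongly monotone on each ball in $U$. Two points of $\Sigma$ with the same image are within $2\rho/3$ of each other, so they lie in such a ball and coincide.

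*The Jacobian.* Monotonicity gives $\|(I+aH)^{-1}\|\le1$. Hence

$$|\det D\Theta|\ge\Big(1-\frac1{2m}\Big)^m|\det(I+aH)|\ge\tfrac12|\det(I+aH)|.$$

It also gives $(I+aH)^\top(I+aH)\succeq I+a^2H^\top H$. Since $\|(JB)^+\|\le\ell$, we have $s_i(H)\ge\ell^{-2}s_i(S_t)$ for $i\le d$. Therefore

$$|\det(I+aH)|\ge\prod_{i=1}^d\big(1+d\kappa^2s_i(S_t)^2\big)^{1/2}.$$

By Cauchy–Schwarz, $1+\kappa s\le(1+1/d)^{1/2}(1+d\kappa^2s^2)^{1/2}$. As $(1+1/d)^{d/2}\le2$, we obtain

$$\prod_{i=1}^d\big(1+\kappa s_i(S_t)\big)\le4\,|\det D\Theta|.$$

Finally, $\Pi(\zeta)\le\Pi^*(\Theta(\zeta))$. The area formula on $\Sigma$ bounds the integral in the statement by $4\int\Pi^*\le8\ell$. ∎

### A.5 Smoothness in the Penalty Parameter

Call a scalar- or vector-valued function of $(t,w,\zeta)$ *admissible* if it is affine in $t$ and both coefficients have continuous $\zeta$-derivatives of each order $j\le k$, bounded by $3\ell^2j!\rho^{-j}$.

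**Lemma A.5.** *There is $r\in(0,t_0/2]$ with $1/r\le C$ such that the following holds. For every $x$, every admissible scalar $\psi$, and all admissible $\mathbb R^d$-valued $\alpha,\beta$, the function*

$$M(t):=\int\big(\psi+\alpha^\top S_t\beta\big)(t,w_t(\zeta),\zeta)\;p(\zeta)\,d\zeta$$

*is $C^k$ on $(0,r]$, and $|M^{(j)}(t)|\le C\,j!\,r^{-j}$ for $0\le j\le k$.*

*Proof.* Fix $t\le t_0/2$ and let $|\tau|<\min\{t/2,\rho/(12\ell^3)\}$.

**Step 1: a flow that preserves the response.** With $w$ held fixed, let $Z_\tau(w,\zeta)$ solve

$$\partial_\tau Z=X(\tau,w,Z),\qquad Z_0=\zeta,\qquad X:=-\Gamma_{t+\tau}^+\,b.$$

Since $\|X\|\le6\ell^3$, the flow moves points by less than $\rho/2$. The derivative of $\mathcal G_{t+\tau}$ along the flow is $b+\Gamma_{t+\tau}X=0$. Thus

$$\mathcal G_{t+\tau}(w;Z_\tau(w,\zeta))=\mathcal G_t(w;\zeta).\tag{11}$$

On $\Omega:=\{\zeta:\operatorname{dist}(\zeta,\Sigma)<\rho\}$, define $T_\tau(\zeta):=Z_\tau(w_t(\zeta),\zeta)$. The function $\varphi$ does not depend on $\zeta$. So (11) and uniqueness imply

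$$w_{t+\tau}(T_\tau(\zeta))=w_t(\zeta).\tag{12}$$

Conversely, start at any $\zeta'$ within $3\rho/2$ of $\Sigma$ and run the flow backward with $w=w_{t+\tau}(\zeta')$. By (12), this defines a locally Lipschitz left inverse of $T_\tau$. If $\zeta'\in\Sigma$, the backward flow ends in $\Omega$, and (11) shows that $T_\tau$ maps the endpoint to $\zeta'$. Hence $T_\tau$ is injective and locally bi-Lipschitz, and $T_\tau(\Omega)\supset\Sigma$.

**Step 2: change of variables.** Evaluate at $w=w_t(\zeta)$ and write

$$P=D_\zeta Z_\tau,\quad Q=D_wZ_\tau,\quad\Gamma(\tau)=\Gamma_{t+\tau}(w;Z_\tau),\quad A=-\Gamma(\tau)Q,\quad S=S_t(\zeta).$$

Differentiating (11) in $\zeta$ gives $\Gamma(\tau)P=\Gamma(0)$. By (9), $DT_\tau=P-QS\Gamma(0)$ almost everywhere. Using $\det(I+XY)=\det(I+YX)$, we get

$$\det DT_\tau=\det P\cdot\det(I+AS),\qquad\Gamma(\tau)\,DT_\tau=(I+AS)\,\Gamma(0).$$

The determinant is nonzero because $T_\tau$ is locally bi-Lipschitz. It is continuous in $\tau$ and equals one at $\tau=0$, so it is positive.

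The inverse of $T_\tau$ preserves null sets, so the chain rule applies to (12) almost everywhere. Since $\Gamma(0)$ is onto, it gives $S_{t+\tau}(T_\tau(\zeta))(I+AS)=S$. The area formula now yields $M(t+\tau)=\int_\Omega\mathcal I(\tau,\zeta)\,d\zeta$, where

$$\mathcal I=p(Z_\tau)\,\det P\,\Big(\psi\det(I+AS)+\alpha^\top S\operatorname{adj}(I+AS)\,\beta\Big).\tag{13}$$

Here $\psi,\alpha,\beta$ are evaluated at $(t+\tau,w_t(\zeta),Z_\tau)$.

In (13), neither $w_t(\zeta)$ nor $S$ depends on $\tau$. Thus $\mathcal I$ is $C^k$ in $\tau$. For fixed $t$ and $k$, the factors other than $p(Z_\tau)$ have uniformly bounded derivatives up to order $k$, because $\|S\|\le1/(\ell t)$. The derivatives of $p(Z_\tau)$ are bounded by a multiple of $\Pi^*(\zeta)$. We may therefore differentiate $k$ times under the integral. It remains to bound these derivatives at $\tau=0$ independently of $t$.

**Step 3: majorants for the flow.** Put $z=Z_\tau-\zeta$. Suppose that $r\le\varrho$ and $[z]_n\le\varrho$ for some $n\le k$, where $\varrho\le\rho/2$ will be chosen shortly.

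For $\Phi$ as in Assumption 2.2 and $i\le2$, Lemma A.1(2) gives

$$\big[D_\zeta^i\Phi(\zeta+z)-D_\zeta^i\Phi(\zeta)\big]_n\le\ell\rho^{-i}\sum_{j\ge1}\frac{(i+j)!}{j!}\Big(\frac\varrho\rho\Big)^j\le C\varrho .$$

Hence $\Gamma$, $b$ and their first derivatives in $w$ and $\zeta$, all evaluated along the flow, have seminorm at most $C$. Also $[\Gamma-\Gamma(0)]_n\le C\varrho$. Choose $\varrho=1/C$ small enough that Lemma A.1(3) gives $[(\Gamma\Gamma^\top)^{-1}]_n\le8\ell^2$.

The quantities $X$, $D_\zeta X$ and $D_wX$ are sums of a fixed number of products of these factors. Along the flow,

$$[X]_n,\ [D_\zeta X]_n,\ [D_wX]_n\le C_X,\tag{14}$$

with $C_X$ independent of $n$.

Take $r\le\varrho/C_X$. We have $[z]_0=0$, and $[z]_n\le\varrho$ implies $[z]_{n+1}\le r[X]_n\le\varrho$. By induction, $[z]\le\varrho$ and (14) holds with $n=k$.

The variational equations of the flow are

$$Q'=(D_\zeta X)Q+D_wX,\quad Q(0)=0,\qquad(\det P)'=\operatorname{tr}(D_\zeta X)\det P,\quad\det P(0)=1.$$

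Lemma A.1(1) gives $[Q]\le rC_X([Q]+1)$ and $[\det P]\le1+rmC_X[\det P]$. Since $[A]\le[\Gamma][Q]$, we can fix $r=1/C\le t_0/2$ such that

$$[\det P]\le2,\qquad[A]\le\kappa/2.$$

**Step 4: conclusion.** Lemma A.1(2) gives $[p(Z_\tau)]\le\Pi(\zeta)$ and $[\psi],[\alpha],[\beta]\le C$. For every $\vartheta>0$, the matrix determinant lemma states that

$$\vartheta\,\alpha^\top S\operatorname{adj}(I+AS)\beta=\det\big(I+(A+\vartheta\beta\alpha^\top)S\big)-\det(I+AS).$$

Choose $\vartheta=1/C$ with $\vartheta[\alpha][\beta]\le\kappa/2$, and apply Lemma A.1(4) to both determinants. We obtain

$$[\mathcal I(\cdot,\zeta)]\le C\,\Pi(\zeta)\prod_{i=1}^d\big(1+\kappa s_i(S)\big).$$

By Lemma A.4, the integral of the right side is at most $C$. Thus $\sum_{j\le k}|M^{(j)}(t)|r^j/j!\le C$. ∎

### A.6 Proof of Theorem 3.1

Let $(y,\nu)$ and $(y',\nu')$ be saddle points of two objectives $L$ and $L'$, with values $v$ and $v'$. The saddle inequalities give

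$$(L'-L)(y',\nu)\le v'-v\le(L'-L)(y,\nu').\tag{15}$$

Varying $x$ in (15) and using continuity of $w_t^\pm$ shows that $\nabla_xv_t^\pm=\nabla_xL_t^\pm(x,w_t^\pm)$ for $t>0$. This gradient is bounded by (8), so the formula for $\nabla F_t$ in (3) holds.

Taking $L=\bar g$ and $L'=L_t^\pm$ in (15), Lemma A.3 gives $(v_t^\pm-v_0)/t\to\phi^\pm(w^\star)$ almost surely. These quotients are dominated by the integrable function $\sup_W|\phi^\pm|$. Since $\phi^+-\phi^-=2\bar f$, we conclude that $F_t\to F$ pointwise.

Set $\Psi^\pm(x,t)=\mathbb E\,\nabla_xL_t^\pm(x,w_t^\pm)$, so that $\nabla F_t=(\Psi^+-\Psi^-)/(2t)$. By Lemma A.3, both $\Psi^\pm(x,t)$ converge as $t\downarrow0$ to the same limit

$$\Psi^0(x)=\mathbb E\,\nabla_xg_0(x,w^\star).$$

By (10), the integrand of $\Psi^\pm$ is locally Lipschitz in $(x,t)$, uniformly in $\xi$. Lemma A.2 and dominated convergence show that $\Psi^\pm$ is differentiable for $0<t<t_0$, with

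$$\partial_t\Psi^\pm=\mathbb E\big[\pm\nabla_xf_1-\nabla^2_{xw}L_t^\pm\,S_t\,b\big],\qquad 
D_x\Psi^\pm=\mathbb E\big[\nabla^2_{xx}L_t^\pm-\nabla^2_{xw}L_t^\pm\,S_tJ\,\nabla^2_{wx}L_t^\pm\big].$$

These derivatives of $L_t^\pm$ do not involve $h$. After pairing with unit vectors in $\mathbb R^{d_x}$ and conditioning on $\omega$, both expressions have the form treated in Lemma A.5. Its bounds are uniform in $\omega$, so they survive averaging. For $t\in(0,r]$,

$$\|\partial_t^{j+1}\Psi^\pm\|\le Cj!\,r^{-j}\quad(0\le j\le k),\qquad\|\partial_tD_x\Psi^\pm\|\le C.\tag{16}$$

Because the two limits at zero agree,

$$\nabla F_t(x)=\frac12\int_0^1(\partial_t\Psi^+-\partial_t\Psi^-)(x,ut)\,du .$$

The first bound in (16) now gives (6). With $j=1$, it shows that $\nabla F_t$ converges uniformly as $t\downarrow0$. Since $F_t\to F$, the function $F$ is differentiable and the limit is $\nabla F$.

The second bound in (16) shows that $\Psi^\pm(\cdot,t)-\Psi^\pm(\cdot,s)$ is $C|t-s|$-Lipschitz. Letting $s\downarrow0$, the function $\Psi^\pm(\cdot,t)-\Psi^0$ is $Ct$-Lipschitz. Hence $\nabla F_t$ is $C$-Lipschitz, and so is its limit $\nabla F$. Restoring $f_0$ adds at most $\ell$ to this constant. ∎

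### A.7 The Inner Loop, Bias and Variance

**Lemma A.6.** *If $t_k\le1$, then at any fixed $x$ the estimator of Algorithm 1 satisfies*

$$\mathbb E\Big\|\hat G-\sum_{j=1}^kc_j\nabla F_{t_j}(x)\Big\|^2\le C_1\lambda^4(N+1)2^{-N}.$$

*It uses at most $6k(N+1)2^N$ oracle calls.*

*Proof.* Fix $\xi$, a sign and $t=t_j$. By optimality, there is $q\in\partial h(y_t)$ such that $a^\star=\mathcal G_t(w_t)+(q,0)$ satisfies $w_t=\operatorname{Proj}_W(w_t-\beta a^\star)$ for every $\beta>0$.

Let $\hat a$ be the direction used in (5). The set $W$ is bounded, $\mathcal G_t$ and $h$ are Lipschitz, and the noise has bounded variance. Hence $\mathbb E\|\hat a-a^\star\|^2\le C_2$. Nonexpansiveness of the projection and strong monotonicity give, for $e_s=\mathbb E\|w^s-w_t\|^2$,

$$e_{s+1}\le\Big(1-\frac2{s+1}\Big)e_s+\frac{C_2}{\ell^2t^2(s+1)^2}.$$

Induction yields $e_s\le C_2/(\ell^2t^2s)\le C_2\lambda^2/s$ for $s\ge1$.

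Let $G_\infty$ be the base estimator with exact saddle points and exact conditional gradients. The map $w\mapsto\nabla_xL_t^\pm$ is $2\ell$-Lipschitz, and $\sum_j|c_j|/t_j\le4\lambda$. Minkowski's inequality therefore gives

$$\mathbb E\big[\|G_n-G_\infty\|^2\mid\xi\big]\le C\lambda^42^{-n}.\tag{17}$$

By (3), $\mathbb EG_\infty=\sum_jc_j\nabla F_{t_j}(x)$. Since $\sum_jc_j=1$, we also have $\|G_\infty-\nabla f_0(x)\|\le C\lambda$.

It follows that $G_n-G_{n-1}$ has variance at most $C\lambda^42^{-n}$ for every $n\ge0$. Each $\bar G_n$ then has variance at most $C\lambda^42^{-N}$, and these averages are independent. Moreover, $\mathbb E\hat G=\mathbb EG_N$, whose squared distance from $\mathbb EG_\infty$ is at most $C\lambda^42^{-N}$ by (17). This proves the error bound.

Computing $G_n$ takes $4k2^n$ calls, so each level takes at most $6k2^N$ calls. ∎

### A.8 Proofs of Theorem 3.2 and Corollary 3.3

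Theorem 3.1 remains true when $C_0$ is increased, so assume $C_0\ge C_1$. The largest node is $t_k=\epsilon^{1/k}/(4C_0^2)\le1/C_0$.

For a unit vector $e$, apply the Lagrange remainder formula to $t\mapsto\langle e,\nabla F_t(x)\rangle$ at a point $s\in(0,t_1)$, and let $s\downarrow0$. By (6),

$$\Big\|\nabla F(x)-\sum_jc_j\nabla F_{t_j}(x)\Big\|\le C_0^{k+1}t_k^k\le\epsilon/4 .$$

Together with Lemma A.6 and the choice of $N$, this gives $\mathbb E[\|\hat G-\nabla F(x_i)\|^2\mid x_i]\le3\epsilon^2/8$.

Since $\nabla F$ is $C_0$-Lipschitz and the stepsize is $1/C_0$,

$$F(x_{i+1})\le F(x_i)-\frac{1}{2C_0}\|\nabla F(x_i)\|^2+\frac1{2C_0}\|\hat G-\nabla F(x_i)\|^2 .$$

Taking expectations and summing,

$$\mathbb E\|\nabla F(x_R)\|^2\le\frac{2C_0\Delta}{K}+\frac{3\epsilon^2}8\le\epsilon^2 .$$

Minimality of $N$ gives $2^N\le16C_0\lambda^4N\epsilon^{-2}$, and hence $N\le C\log(2k/\epsilon)$. The number of oracle calls is at most

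$$6k(N+1)2^NK\le C(1+\Delta)\,k^9\epsilon^{-4-4/k}\log^2(2k/\epsilon).$$

This also bounds the numbers of contexts and projections, which proves Theorem 3.2.

For Corollary 3.3, the choice $k=\lceil\log_2(1/\epsilon)\rceil$ gives $\epsilon^{-1/k}\le2$. Every $C$ is polynomial in $\ell$, $m$ and $k^\gamma/\rho_0$. This proves the upper bounds.

For the lower bound, we use the following result of Arjevani et al. (2023). Consider functions with $L$-Lipschitz gradient and initial gap at most $\Delta$, accessed through an unbiased gradient oracle of variance at most $\sigma^2$. For $\epsilon\le c\sqrt{L\Delta}$ and sufficiently large dimension, every randomized algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ calls in the worst case to reach expected gradient norm $\epsilon$.

Take $f_0$ to be such a function with $L=\sigma=1$. Set $f_1=0$, $Y=[-1,1]$, $g=-\zeta y$ and $\zeta\sim\mathcal N(0,1)$. Both assumptions hold for every $k$ with $\ell=2$ and $\rho=1/8$. Here $F=f_0$, and the lower level carries no information about $f_0$. ∎

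### A.9 Proofs of Remark 2.1 and Proposition 3.4

We use the fact that the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal.

**Gaussian densities.** Let $p$ be the density of $\mathcal N(0,\sigma^2I)$, and let $\rho\le\sigma/(8\sqrt m)$. For $\|e\|\le\rho$ and $\|u\|=1$, apply Cauchy's estimate to $z\mapsto p(\zeta+e+zu)$ on the complex disc of radius $\rho$. This gives

$$\|D^jp(\zeta+e)\|\le j!\,\rho^{-j}p(\zeta)\exp\Big(\frac{2\rho\|\zeta\|}{\sigma^2}+\frac{\rho^2}{2\sigma^2}\Big).$$

The exponent is at most $\frac18+\frac1{128}+\frac{\|\zeta\|^2}{8m\sigma^2}$. So the exponential factor has mean at most $e^{17/128}(1-\frac1{4m})^{-m/2}\le2$. The bound is preserved under mixtures of translates.

**Bump densities.** The one-dimensional bump $p_1$ satisfies the classical bound $\sup|p_1^{(j)}|\le c_1^{j+1}(j!)^2$. For the product density,

$$\sum_{j\le k}\|D^jp(\zeta)\|\frac{\rho^j}{j!}\le\prod_{i=1}^m\ \sum_{j\le k}|p_1^{(j)}(\zeta_i)|\frac{\rho^j}{j!},$$

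where $\zeta_i$ now denotes a coordinate. Take the supremum of each factor over shifts of size at most $\rho$. Since $j!\le k^j$, its integral is $1+O(k\rho)$ when $k\rho$ is small. For $\rho=c/(km)$, the product of these integrals is at most $2$.

**Proposition 3.4(a)–(c).** Let $f_0(x)=\frac12(x+\frac12)^2$. In each example, $F=f_0+\vartheta$, where $\vartheta$ is nonincreasing, is constant on $(0,\infty)$, and has $\vartheta'\le-1$ on $(-1,0)$. Thus $F'\ge1/2$ for $x>0$, and $F'\le-1/2$ for $x<0$ wherever it exists. At zero, $F$ has a kink.

- (a) Use (2) with $\zeta$ uniform on $[-1,0]$. Then $\vartheta(x)=\mathbb P(\zeta>x)$.
- (b) Let $Y=\{-1,0,1\}$, $\bar g=-xy^2-\zeta y$, $f_1=3(1-y^2)$ and $\zeta\sim\mathcal N(0,1)$. Then $\vartheta(x)=3\,\mathbb P(|\zeta|<-x)$.
- (c) Let the follower minimize $-\zeta y$ over $y\in[0,2]$ subject to $y\ge-\tanh x$, where $\zeta$ has the bump density. With $f_1=6y$, we get $\vartheta(x)=6+3(-\tanh x)_+$.

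**Proposition 3.4(d).** Fix a budget of $n\ge1$ calls. Let $Y=[-1,1]$, $f=\sqrt{1+(x-y)^2}$ and $g=(\theta+\eta)y$, where $\eta\sim\mathcal N(0,1)$ and $\theta=\pm1/(2\sqrt n)$. Then $F(x)=\sqrt{1+(x\pm1)^2}$ is smooth.

By Pinsker's inequality, the laws of the two transcripts are at total variation distance at most $1/2$. For one of the two signs, the output therefore satisfies $\pm\hat x\ge0$ with probability at least $1/4$. On that event, $|F'(\hat x)|^2\ge1/2$. Hence $\mathbb E|F'(\hat x)|^2\ge1/8$. ∎
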